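# Functional equivalence of planning domain models on legal states: a decidability dichotomy for per-object and global mutex invariants

Claude

*Autonomous unpublished manuscript*

## Abstract

Two planning domain models are functionally equivalent when they connect the same pairs of states, whatever the set of objects. In applications, only legal states matter. We determine when equivalence on legal states is decidable for typed STRIPS models with inequality preconditions over common predicates. Legality is given by at-most-one and exactly-one invariants, counted per object or globally, which the reference model preserves.

Every satisfiable set of such invariants has a computable dependency graph. If the graph is acyclic then, for fixed invariants, it suffices to compare the models on linearly many objects, and equivalence is decidable in polynomial space. If the graph has a cycle, there is one fixed model, with no additional predicates, for which it is undecidable whether a new operator changes its functionality.

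On legal Blocksworld states, undecidability already holds for macros of the four usual operators, without inequalities. However, equivalence with Blocksworld itself is decidable: for operators with at most $k$ parameters, $3k+1$ blocks suffice.

## 1. Introduction

A planning domain model that has been learned, generated or optimised has to be checked against a reference. Shrinah, Long and Eder (2021) formalised this task as *functional equivalence*: for every set of objects, the two models must make the same states reachable from the same states. Their tool, D-VAL, removes redundant operators and then matches the remaining ones.

Their definition ranges over all sets of atoms, most of which describe no possible world. Suppose that the Blocksworld operator *stack* is split into two, one for a destination block on the table and one for a destination block on another block. No Blocksworld problem is affected. Yet the models are inequivalent, because they differ when the destination rests on nothing. A modeller needs to know whether two models agree on all **legal** states.

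This paper answers when that question is decidable, for legal states described by the usual per-object and global mutex invariants. Examples are "every ball is in exactly one place" and "there is exactly one robot position". We divide the satisfiable sets of such invariants into two types, *acyclic* and *cyclic*, by an effective test. For typed STRIPS with inequalities, and a reference model that preserves the invariants, equivalence is decidable for every acyclic set and undecidable for every cyclic set.

The cyclic case is the main contribution. The reduction must work with whichever predicates it is given, and every intermediate state must be legal. There may be no predicate available for a control state, a tape symbol or a pointer. We therefore compute with nothing but the sizes of unmarked piles of objects.

We also study Blocksworld, where legality additionally forbids circular towers. Equivalence of two sets of Blocksworld macros is undecidable, even without inequalities. On the other hand, any model over its predicates can be validated against the standard model on a bounded number of blocks. Finally, we show that no effective classification exists once invariants may be counted per *pair* of objects.

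### 1.1 Paper overview

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 defines equivalence on legal states, and Section 5 defines the two types of invariant sets. Section 6 gives the road map of the argument. The theorems are listed in Section 7 and illustrated in Section 8. Section 9 concludes. The proofs are in the appendices.

## 2. Related work

Shoeeb and McCluskey (2011) introduced strong and weak equivalence of domain models. Chrpa et al. (2023) compute the number of edits needed to make two models strongly equivalent. Strong equivalence compares the form of operators. We follow Shrinah et al. (2021) in comparing reachability, but restrict it to legal states. Our proofs do not depend on their theorems.

Other methods work on individual instances. Coulter et al. (2022) test bisimulation by planning. Lequen, Cooper and Maris (2024) show that isomorphism of ground STRIPS instances is as hard as graph isomorphism. Oswald et al. (2024) evaluate generated domains by cross-checking plans on sample problems. In contrast, our results concern all legal instances at once.

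Shleyfman and Karpas (2018) and Grundke, Röger and Helmert (2024) argue that a domain description should specify its legal instances. Our specifications are mutex invariants of the kind inferred by Fox and Long (1998) and Helmert (2009). We borrow the notion of a property from the former. To our knowledge, the decidability of equivalence under such specifications has not been classified before.

The decidable case builds on known ideas. Testing one operator on a small substate resembles Sagiv's (1988) test for uniform equivalence of Datalog programs and Lin's (2004) verification of invariants on small object sets. The dependency graph is in the spirit of weak acyclicity (Fagin et al., 2005). The use of linear systems for cardinality constraints follows Lenzerini and Nobili (1990).

The undecidable case uses counter machines (Minsky, 1967). Testing a counter for zero by emptying its complement is a technique of Lipton (1976), developed by Czerwiński et al. (2019). Lists act as counters in the work of Bouajjani et al. (2006), but there each list is identified through pointer variables. Jaros et al. (2026) study machines whose counters are interchangeable and use residues to distinguish them. Our construction also uses residues. It combines two interchangeable piles with tokens whose absence cannot be tested, and obtains exact zero tests from the combination.

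## 3. Preliminaries

A *signature* consists of finitely many disjoint types and finitely many predicates with typed arguments. Predicates may have arity zero. An *object set* $Obj$ is finite and contains at least one object of each type. A *state* is a set of ground atoms over $Obj$.

An *operator* has typed parameters, sets $Pre$, $Add$ and $Del$ of atoms over those parameters, and a set of inequalities $x\ne y$ between parameters. There are no constants. An operator without inequalities is *plain*. A *model* is a finite set of operators.

An *action* $a$ binds the parameters to objects, not necessarily distinct, so that the inequalities hold. It is applicable in $s$ if $Pre(a)\subseteq s$, and it produces $(s\setminus Del(a))\cup Add(a)$. A *plan* is a possibly empty sequence of successively applicable actions.

For $A\subseteq Obj$, let $s|_A$ consist of the atoms of $s$ whose arguments all lie in $A$. Actions over $A$ read and write only atoms over $A$. Hence:

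> **Locality.** A plan over $A$ that leads from $s|_A$ to $t$ also leads from $s$ to $t\cup(s\setminus s|_A)$.

### 3.1 Mutex invariants

A *property* $p_i$ is a predicate $p$ together with an argument position $i$. Its type is the type of that position. An object has $p_i$ once for every true $p$-atom in which it is the $i$th argument.

**Definition 3.1.** A *mutex invariant* has one of two forms.

- An *object invariant* lists properties of one type. It requires each object of that type to have at most one, or exactly one, of them, counted with multiplicity.
- A *global invariant* lists predicates. It requires at most one, or exactly one, true atom with a listed predicate.

For a finite set $I$ of mutex invariants, a state over a given object set is *legal* if it satisfies all of them. The set $I$ is *satisfiable* if a legal state exists.

### 3.2 Blocksworld

Blocksworld has the predicates *on*, *ontable*, *clear*, *holding* and *handempty*. A *legal Blocksworld state* consists of exactly the atoms describing a situation in which at most one block is held and the others form towers on the table. The standard model $BW$ has the operators *pick-up*, *put-down*, *stack* and *unstack*. From a legal state it reaches exactly the legal states on the same blocks.

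A *Blocksworld macro* is an operator which, whenever it is applicable in a legal state, has the same result as one fixed sequence of these four operators.

## 4. The definition of functional equivalence on legal states

Fix a signature and a notion of legal state.

**Definition 4.1.** The *legal reach set* of a model $D$ is
$$\Gamma(D,Obj)=\{(s,t): s\text{ is legal over }Obj\text{ and a plan of }D\text{ leads from }s\text{ to }t\}.$$
Two models are *equivalent*, written $D_1\equiv D_2$, if their legal reach sets agree for every object set.

**Definition 4.2.** A model or operator *preserves legality* if its actions take legal states to legal states. An operator $o$ is *redundant* for $D$ if $D\cup\{o\}\equiv D$.

If $D$ and $o$ preserve legality, then $o$ is redundant exactly when each of its transitions from a legal state can be replaced by a plan of $D$.

Inequivalence has a finite witness, so equivalence belongs to $\Pi^0_1$, the class of complements of recursively enumerable sets.

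Shrinah et al. also allow predicates to be renamed. Allowing renamings that preserve types and legality does not affect our decidability results. There are only finitely many to try. For redundancy, their counting argument applies: renaming preserves the size of the finite set $\Gamma(D,Obj)$, so it cannot turn that set into a proper superset.

## 5. The types of invariant sets

Let $I$ be satisfiable. A property is *exclusive* if it occurs in an object invariant. It is *forced* if it occurs in an exactly-one object invariant. In a legal state, an object has each exclusive property at most once.

The *profile* of an object consists of its type and its exclusive properties. A profile is *abundant* if legal states can contain arbitrarily many objects with that profile.

For distinct properties $\alpha,\beta$ of the same type, with $\beta$ forced, write $\alpha\rightsquigarrow\beta$ if some abundant profile contains $\beta$ and, in case $\alpha$ is exclusive, also contains $\alpha$. Informally, an object reached through $\alpha$ may need a further atom through $\beta$.

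**Definition 5.1.** The *dependency graph* of $I$ has the forced properties as vertices. It has an edge $p_i\to\beta$ whenever $p_j\rightsquigarrow\beta$ for some $j\ne i$. The set $I$ is *cyclic* if this graph has a directed cycle, possibly a loop. Otherwise it is *acyclic*.

Here are three examples.

- In Gripper, each ball has exactly one of $at_1,carry_1$, each gripper has exactly one of $free_1,carry_2$, and the robot has one position. The graph has no edges.
- In a Logistics model, each package is at one place or in one truck, each truck is at one place, and each place is in one city. Edges lead from packages towards places, so the set is acyclic.
- In Blocksworld, each block has exactly one of $on_1,ontable_1,holding_1$ and exactly one of $on_2,clear_1,holding_1$. The profile $\{on_1,on_2\}$ is abundant, so there is a loop at $on_1$.

## 6. The road map

For acyclic invariants, the objects of an action always lie in a small legal substate. If the other model can reproduce the action there, Locality lets it do so in the full state.

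For cyclic invariants, we proceed in three steps. First, we prove that redundancy is undecidable for rules that rearrange piles. Second, we extract from a cycle of the dependency graph a partial function $f$ on objects that operators can rearrange without violating any invariant. Third, we use the cycles of $f$ as piles. The following definitions describe the piles.

**Definition 6.1.** A *configuration* is a finite multiset of positive integers, the sizes of its piles. We write $+$ for multiset union. Let $U,V$ be configurations, with the sizes in $U$ pairwise distinct, and put $\delta=\sum U-\sum V$.

- A *closed rule* $U\to V$ has $\delta=0$. It replaces $U$ by $V$.
- An *open rule* $U\to_H V$ has every size in $U$ below $H$, and $H+\delta\ge1$. It replaces $U+\{h\}$ by $V+\{h+\delta\}$, for any one pile of size $h\ge H$.

Other piles are unaffected. Thus a rule cannot test for the absence of a pile, and an open rule cannot specify which large pile it changes.

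**Definition 6.2.** An *arrangement* partitions a finite set of objects into piles. Either all piles are linearly ordered (*towers*) or all are cyclically ordered (*rings*). Its *shape* is the configuration of pile sizes.

A *move* by a rule selects whole piles of sizes $U$. For an open rule it also selects a segment $z_1,\dots,z_H$ of distinct consecutive objects in another pile. In a tower these are the top $H$ objects, listed upwards. The move redistributes the selected objects in any way into piles of sizes $V$ and, for an open rule, a replacement segment of length $H+\delta$ that begins with $z_1$.

Each rule has finitely many patterns of redistribution, which we call its *layouts*.

## 7. Theorems

### 7.1 Dichotomy Theorem

**Theorem 1 (Dichotomy Theorem).** *Let $I$ be a satisfiable set of mutex invariants as in Definition 3.1. Its dependency graph is computable, and the following hold.*

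**(a)** *If $I$ is acyclic, one can compute a constant $\kappa$ with the following property. Let $D_1$ preserve legality, let $D_2$ be any model over the same signature, and let their operators have at most $k$ parameters. Then $D_1\equiv D_2$ if and only if their legal reach sets agree on all object sets of size at most $\kappa(k+1)$. For a fixed signature and fixed $I$, this is decidable in polynomial space.*

**(b)** *If $I$ is cyclic, there are a model $R$ and a computable sequence of operators $o_0,o_1,\dots$ such that*
$$\{e:o_e\text{ is redundant for }R\}$$
*is $\Pi^0_1$-complete. All these operators preserve legality and use only the given predicates and inequalities.*

Consequently, in the cyclic case no computable function bounds the size of a smallest counterexample. Nor can any sound system of mechanically checkable proofs establish all true equivalences.

The proof uses three lemmas. Fix a deterministic counter machine $M$ whose set of halting inputs is $\Sigma^0_1$-complete (Minsky, 1967).

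**Lemma 1 (Closure Lemma).** *If $I$ is acyclic, one can compute $\kappa$ such that any $k$ objects of a legal state $s$ lie in an object set $A$ with $|A|\le\kappa(k+1)$ and $s|_A$ legal.*

**Lemma 2 (Pile Lemma).** *There are a finite set $\mathcal S$ of rules and a computable sequence of rules $\rho_e$ such that, both for towers and for rings:*

1. *If $M$ does not halt on $e$, every move by $\rho_e$ can be replaced by a sequence of moves by $\mathcal S$ with the same result.*
2. *If $M$ halts on $e$, then for every sufficiently large $N$ some arrangement of $N$ objects has a move by $\rho_e$ that cannot be so replaced.*

A *step* is a pair $(\mathrm{in},\mathrm{out})$ of distinct properties of one predicate, with $\mathrm{in}$ forced. A *circuit* is a nonempty cyclic sequence of steps with $\mathrm{out}_t\rightsquigarrow\mathrm{in}_{t+1}$ for every $t$. A circuit exists exactly when $I$ is cyclic.

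**Lemma 3 (Circuit Lemma).** *In a shortest circuit, some predicate occurs in exactly one step.*

Appendix A proves computability, Lemma 1 and part (a). Appendix B proves Lemma 2. Appendix C proves Lemma 3 and part (b).

### 7.2 Blocksworld Theorems

The next two theorems refer to the legal Blocksworld states of Section 3.2. They are proved in Appendices D and E.

**Theorem 2 (Blocksworld Macro Theorem).** *There are a finite set $R$ of plain Blocksworld macros and a computable sequence of plain Blocksworld macros $o_e$ such that $\{e:o_e\text{ is redundant for }R\}$ is $\Pi^0_1$-complete.*

**Theorem 3 (Blocksworld Cutoff Theorem).** *Let $D$ be any model over the Blocksworld predicates whose operators have at most $k\ge1$ parameters. Then $D\equiv BW$ if and only if their legal reach sets agree on all sets of at most $3k+1$ blocks.*

Theorems 1(b) and 2 also hold if equivalence means solving the same problems, where a problem has a legal initial state and a conjunction of goal atoms. In both constructions, no state reachable from a given legal state properly contains another. A goal can therefore specify a reachable state exactly.

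### 7.3 Pair Invariants Theorem

A *pair invariant* requires that for all $x,y$ there is exactly one $z$ with $p(x,y,z)$.

**Theorem 4 (Pair Invariants Theorem).** *No algorithm, given a satisfiable set of mutex and pair invariants, determines whether equivalence of legality-preserving models is decidable for that set.*

This theorem is proved in Appendix F.

## 8. Worked example

The model from the introduction, with *stack* split in two, has at most three parameters per operator. By Theorem 3, comparing it with $BW$ on up to ten blocks settles equivalence for all numbers of blocks.

To see why no such bound exists for general pairs of models, consider how macros can test for absence. Suppose a *token* is a recognisable pair of short towers containing 100 blocks in total. There are three tokens, each of kind $c$ or $\bar c$. There are also two tall towers, of heights 100 and 401. We want to certify that no token has kind $c$.

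In one round, a macro puts the blocks of a $\bar c$-token on some tall tower. Another macro then builds a $c$-token from the top of some tall tower. Neither macro controls which tower is used. The loop may end only when a tower of height exactly 101 is present.

Heights modulo 100 never change, so this tower must be the one that began at 401. At least three rounds were needed, and so all three tokens had kind $\bar c$. A second loop restores the tokens and the heights. Appendix B makes the number of tokens grow with the size of the instance.

## 9. Conclusions and future work

For STRIPS with inequalities and per-object or global mutex invariants, one computable graph determines whether functional equivalence on legal states is decidable. With acyclic invariants, exhaustive comparison on small instances is a complete validation method. With cyclic invariants, even deciding whether one operator is redundant is impossible in general.

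Two questions remain. First, we do not know whether inequalities can be removed from Theorem 1(b) for every cyclic set, although Blocksworld does not need them. Second, Theorem 3 shows that a particular reference model may admit validation even when arbitrary pairs of models over the same legal states do not. It would be useful to characterise such reference models.

## Appendix A. Proof of Theorem 1(a)

### A.1 Computing the dependency graph

Call a profile *admissible* if it satisfies the object invariants of its type. Take a nonnegative unknown $n_\pi$ for each admissible profile $\pi$, and a nonnegative unknown $a_p$ for each predicate $p$. Impose the constraints

- $\sum_{\pi\ni p_i}n_\pi=a_p$, for each exclusive property $p_i$;
- $\sum_{p\in G}a_p\le1$ or $\sum_{p\in G}a_p=1$, for each global invariant $G$, according to its form;
- $\sum_{\pi\text{ of type }\tau}n_\pi\ge1$, for each type $\tau$.

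Counting the objects and atoms of a legal state gives an integer solution.

Conversely, every integer solution gives a legal state by the following *filling procedure*. Create $n_\pi$ objects for each $\pi$, and $a_p$ atoms with empty argument places for each $p$. For each exclusive $p_i$, fill the $i$th places by any bijection with the objects whose profile contains $p_i$. Fill the other places with any objects of the correct types.

If $p$ has an exclusive property, the resulting $p$-atoms are distinct. If $p$ occurs in a global invariant, there is at most one of them. Otherwise no invariant mentions $p$, and coinciding atoms are harmless. So the state is legal and has the prescribed profiles.

The system has an integer solution because $I$ is satisfiable. If $n_\pi$ is unbounded over the rational solutions, the solution polyhedron has a nonnegative rational recession direction that increases $n_\pi$. We may scale it to an integer vector and add it repeatedly to an integer solution. Thus $\pi$ is abundant exactly when $n_\pi$ is unbounded over the rationals.

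Linear programming therefore computes the abundant profiles and the dependency graph. It also gives a bound $b$ on the number of objects with non-abundant profiles. Adding the recession directions together gives integer solutions in which all abundant profiles simultaneously have arbitrarily large counts.

### A.2 Proof of Lemma 1

Let there be $\theta$ types, $g$ global invariants and $v$ forced properties. Let $r$ bound the arities. Start with a set containing

- the $k$ given objects and one object of each type;
- the arguments of all true atoms counted by global invariants;
- all objects with non-abundant profiles.

Enlarge the set in rounds. In each round, add the arguments of every true atom that gives a current member a forced property. One round multiplies the size by at most $1+vr$.

Suppose an object is first added in round $\ell$. There are objects $x_0,\dots,x_\ell$, with $x_0$ in the initial set and $x_t$ first added in round $t$, such that one atom gives $x_{t-1}$ a forced property $\mathrm{in}_t$ and gives $x_t$ a different property $\mathrm{out}_t$.

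For $1\le t<\ell$, the profile of $x_t$ is abundant. Moreover, $\mathrm{out}_t\ne\mathrm{in}_{t+1}$. Otherwise exclusivity would make the two atoms equal, and $x_{t+1}$ would have been added by round $t$. Hence $\mathrm{out}_t\rightsquigarrow\mathrm{in}_{t+1}$, and $\mathrm{in}_1,\dots,\mathrm{in}_\ell$ is a walk in the dependency graph. Acyclicity gives $\ell\le v$.

The final set $A$ therefore has size at most $\kappa(k+1)$, where
$$\kappa=(1+\theta+gr+b)(1+vr)^v.$$
Restriction preserves at-most-one conditions. Every atom needed for an exactly-one condition has been retained. So $s|_A$ is legal. ∎

### A.3 Proof of part (a) using Lemma 1

The forward implication is immediate. For the backward implication, let an action of either model lead from a legal state $s$ to $t$. Apply Lemma 1 to its objects. The action leads from the legal state $s|_A$ to $t|_A$, so the other model has a plan between these states. By Locality, that plan leads from $s$ to $t$.

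In particular, $D_2$ preserves legality because $D_1$ does. We can now replace the actions of any plan one at a time, which proves equivalence.

For a fixed signature, a state on at most $\kappa(k+1)$ objects has polynomial size. We can enumerate object sets and pairs of states, and test reachability, in polynomial space. ∎

## Appendix B. Proof of Lemma 2

### B.1 A bounded counter program

A *program* is a finite directed graph with an initial node *init* and a node *acc* that has no outgoing edges. It has counters $c_1,\dots,c_d$. Each edge does nothing, increments a counter, decrements a counter, tests $c_i=0$, or tests $c_i=B$. A run with bound $B$ starts with all counters zero and must keep them in $[0,B]$. The program *accepts* $(B,e)$ if such a run reaches *acc* with $c_1=e$.

We use the following program. It first increments $c_1$ and the input counter of $M$ together, any number of times. It never changes $c_1$ again. It then simulates $M$, incrementing a clock counter after each instruction. Before any instruction, it may go to *acc* by testing that the clock or a counter of $M$ equals $B$.

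If none of these counters equals $B$, the next instruction can be simulated within the bound. This gives two facts.

- **(P1)** If $M$ does not halt on $e$, the program accepts $(B,e)$ for every $B\ge e$.
- **(P2)** If $M$ halts on $e$, the program accepts $(B,e)$ for only finitely many $B$, since the counters stay bounded during that computation.

### B.2 The rules

The *control names* are *start*, *load*, *end*, the nodes of the program, and four private names $t_1,\dots,t_4$ for each test edge. The other names are *raw*, $c_i$ and $\bar c_i$.

Identify the names with $2,\dots,L$. Fix $u>2L$ and put $w=(d+1)u$. The *token* $[a]$ is the pair of piles $\{a,u-a\}$. All sizes used in tokens are distinct and lie strictly between $1$ and $u$. Every token has total size $u$.

The set $\mathcal S$ consists of the following rules.

**Initialisation.** With one copy of (2) for each $0\le r<w$:
$$
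\begin{aligned}
[start]&\to_{2u+1+w}[start]+[raw]+[\bar c_1]+\dots+[\bar c_d], &&(1)\\
[start]+\{2u+1+r\}&\to[load]+\{u,u+1\}+r\cdot\{1\}, &&(2)\\
[load]+[raw]&\to_{u+1}[load], &&(3)\\
[load]&\to[init]. &&(4)
\end{aligned}
$$

**Updates.** An edge from $q$ to $q'$ that does nothing, increments $c_i$, or decrements $c_i$ gives, respectively,
$$[q]\to[q'],\qquad [q]+[\bar c_i]\to[q']+[c_i],\qquad [q]+[c_i]\to[q']+[\bar c_i].$$

**Tests.** For a test edge from $q$ to $q'$, put $(a,b)=(\bar c_i,c_i)$ if it tests $c_i=0$, and $(a,b)=(c_i,\bar c_i)$ if it tests $c_i=B$. Include $[q]\to[t_1]$ and
$$
\begin{aligned}
[t_1]+[a]&\to_u[t_2], & [t_2]&\to_{2u}[t_1]+[b], & [t_1]+\{u+1\}&\to[t_3]+\{u+1\},\\
[t_3]+[b]&\to_u[t_4], & [t_4]&\to_{2u}[t_3]+[a], & [t_3]+\{u\}&\to[q']+\{u\}.
\end{aligned}
$$

**Collection.** For every name $a$ among $c_2,\dots,c_d,\bar c_1,\dots,\bar c_d$, include $[acc]+[a]\to_{u+1}[acc]$. Also include
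$$[acc]+\{1\}\to_{u+1}[acc],\qquad [acc]+\{u\}\to_{u+1}[end].$$

**Idle rules.** Include $\{h,h'\}\to\{h,h'\}$ for all $1\le h<h'\le u+1$. These change arrangements but not configurations.

Finally, put $H_e=2u+1+ew$ and define
$$\rho_e:\quad[start]\to_{H_e}[end]+e\cdot[c_1].$$
All these rules satisfy Definition 6.1. For $n\ge H_e$, the rule $\rho_e$ takes
$$C_n=[start]+\{n\}\qquad\text{to}\qquad C'_{n,e}=[end]+e\cdot[c_1]+\{n-eu\}.$$

### B.3 Correctness on configurations

**Claim.** *Let $n\ge H_e$ and $B=\lfloor(n-2u-1)/w\rfloor$. Then $\mathcal S$ leads from $C_n$ to $C'_{n,e}$ if and only if the program accepts $(B,e)$.*

*Forward implication.* Throughout the run there is exactly one control token, and the two piles of a token are created and removed together. We ignore idle rules.

Rule (1) must be used exactly $B$ times before (2) becomes applicable. After (2) there are $B$ raw tokens and $B$ tokens of each kind $\bar c_i$. From then until *acc* is reached, exactly two piles have size at least $u$. Their sizes have the form
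$$u+xu\quad\text{and}\quad u+1+yu,\qquad x,y\ge0.$$
A pile of size $u$ is present exactly when $x=0$. A pile of size $u+1$ is present exactly when $y=0$.

The target contains no raw token, and only (3) removes one. Control never returns to *load*, so (3) must be used $B$ times before (4). Each use increases $y$, since the other pile is below the threshold. Writing $\#a$ for the number of tokens $[a]$, we have at *init*
$$x=0,\qquad y=B,\qquad \#c_i+\#\bar c_i=B\quad\text{for all }i.\tag{$*$}$$

Updates preserve $(*)$ and act correctly on the values $\#c_i$.

Consider a test entered under $(*)$. One round $t_1,t_2,t_1$ converts an $a$-token into a $b$-token. It preserves $x+y$ and decreases $y$ by at most one. Leaving the loop requires $y=0$, so at least $B$ rounds occur. Since $\#a\le B$, the test was entered with $\#a=B$, which is exactly the tested condition.

On first reaching $t_3$, we therefore have $x=B$, $y=0$, $\#a=0$ and $\#b=B$. By the same argument, the second loop has exactly $B$ rounds. It restores $(*)$ and the counter values.

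The run thus simulates a run of the program to *acc*. Collection does not change $\#c_1$, so the program has $c_1=e$ there.

*Backward implication.* Initialise as above and follow an accepting run. In the first loop of each test, always increase $x$ and decrease $y$. In the second loop, do the reverse. At *acc*, collect all counter tokens except the $c_1$-tokens, then the piles of size one, and finally the pile of size $u$. The total size is conserved, so the result is $C'_{n,e}$. This proves the claim.

### B.4 From configurations to arrangements

Suppose $M$ halts on $e$. By (P2) and the claim, $C'_{n,e}$ is unreachable from $C_n$ for all sufficiently large $n$. Any arrangement of shape $C_n$ proves part 2 for $N=n+u$.

Suppose $M$ does not halt on $e$, and consider a move by $\rho_e$. Ignoring the piles it does not touch, it leads from an arrangement $\alpha$ of shape $C_n$ to an arrangement $\omega$ of shape $C'_{n,e}$. Here $n\ge H_e$, so $B\ge e$.

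By (P1) and the claim, moves by $\mathcal S$ lead from $\alpha$ to some $\omega'$ with the same shape as $\omega$. Hence $\omega=\pi\omega'$ for a permutation $\pi$ of the objects.

Let $\beta$ be the arrangement just after rule (2). All its piles have size at most $u+1$, and at least two sizes occur. An idle move can exchange any two objects in piles of different sizes. Any other two objects can be exchanged by three such moves. Thus idle moves lead from $\beta$ to $\pi\beta$. Applying $\pi$ to the remainder of the run then leads to $\pi\omega'=\omega$. This proves part 1. ∎

## Appendix C. Proof of Theorem 1(b)

### C.1 Proof of Lemma 3

Take a shortest circuit, of length $m$. Suppose that distinct steps $a,b$ use the same predicate. If $\mathrm{in}_b\ne\mathrm{out}_a$, the steps $a+1,\dots,b-1$, followed by $(\mathrm{in}_b,\mathrm{out}_a)$, form a shorter circuit. Hence $\mathrm{in}_b=\mathrm{out}_a$, and symmetrically $\mathrm{in}_a=\mathrm{out}_b$.

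The two steps are therefore reverses of each other, and we call them *partners*. Three steps cannot be pairwise reverses, so each step has at most one partner. Partners are not adjacent, because $\mathrm{out}_t\ne\mathrm{in}_{t+1}$.

Suppose that every step has a partner. Then all properties in the circuit are forced. On forced properties, $\rightsquigarrow$ is symmetric, so any part of the circuit can be traversed backwards.

Choose partners $a<a'$ with $a'-a$ minimal, and put $b=a+1$. By minimality, the partner $b'$ of $b$ lies outside $[a,a']$. The four steps thus occur in the cyclic order $a,b,a',b'$.

Take steps $a$ and $b$, followed by the reverses of steps $b'-1,\dots,a'+1$, a list that may be empty. Since $\mathrm{out}_b=\mathrm{in}_{b'}$ and $\mathrm{out}_{a'}=\mathrm{in}_a$, this is a circuit. It has at most $m-2$ steps, a contradiction. ∎

### C.2 A function that can be rearranged

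Number a shortest circuit so that the predicate $p$ of step 1 occurs in no other step. In a legal state, let $X$ be the set of objects with property $\mathrm{in}_1$.

Define a partial function $f$ from $X$ to $X$ as follows. Start at $x_0=x$. For $t=1,\dots,m$, take the unique atom that gives $x_{t-1}$ the property $\mathrm{in}_t$, and let $x_t$ be its argument at position $\mathrm{out}_t$. If all these atoms exist and $x_m\in X$, put $f(x)=x_m$. Let $Y$ be the image of $f$.

Write the $p$-atoms as $p(x;\bar v_x)$, where $x\in X$ occupies position $\mathrm{in}_1$ and $\bar v_x$ lists the other arguments. For a permutation $\sigma$ of $X$, the *shuffle* by $\sigma$ replaces them by the atoms $p(x;\bar v_{\sigma(x)})$. This is the familiar degree-preserving switch of graph theory.

A shuffle preserves the number of atoms of each predicate and the number of times each object has each property. It therefore preserves legality. Since the later steps do not use $p$, it changes $f$ into $f\circ\sigma$. In particular, it preserves $X$ and $Y$. A composition of shuffles is a shuffle.

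We need two further facts.

**(F1)** *There are legal states with $Y$ arbitrarily large.*

For each $t$, choose an abundant profile $\pi_t$ witnessing $\mathrm{out}_t\rightsquigarrow\mathrm{in}_{t+1}$. Given $N$, take an integer solution from Section A.1 with at least $mN$ objects of each abundant profile. Each predicate of the circuit then has at least $mN$ atoms, because $\mathrm{in}_t\in\pi_{t-1}$.

Begin the filling procedure by placing $mN$ distinct atoms and $mN$ distinct objects alternately around a circle, following the circuit $N$ times. The object after an atom of step $t$ has profile $\pi_t$. It fills position $\mathrm{out}_t$ of that atom and position $\mathrm{in}_{t+1}$ of the next.

No place is filled twice, because $\mathrm{in}_t\ne\mathrm{out}_t$. No object receives a property twice, because $\mathrm{out}_t\ne\mathrm{in}_{t+1}$. Every exclusive property received belongs to the object's profile. The filling can therefore be completed, and then $f$ has a cycle of length $N$.

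**(F2)** *For any permutation $h$ of $Y$, some shuffle makes $f|_Y=h$.*

For each $y\in Y$, choose $\sigma(y)$ with $f(\sigma(y))=h(y)$. These choices are distinct, so they extend to a permutation of $X$.

### C.3 The operators

On legal states, the conditions $f(x)=y$ and $y\in Y$ can be expressed by conjunctions of atoms with additional parameters.

An operator can perform a prescribed shuffle of finitely many parameters. It requires them to be distinct, matches their $p$-atoms using fresh parameters for the other arguments, and replaces the atoms that are to be moved. Such an operator preserves legality, whatever further preconditions it has.

Call a legal state *tidy* if $f$ permutes $Y$. Shuffles that move only members of $Y$ preserve both tidiness and untidiness. A legal state is untidy exactly when one of the following holds.

- Two distinct members of $Y$ have the same image.
- The path from some member of $Y$ reaches an object $x_t$, with $1\le t\le m$, that lacks $\mathrm{in}_{t+1}$.

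Fix an exactly-one invariant containing $\mathrm{in}_{t+1}$. An object lacks $\mathrm{in}_{t+1}$ exactly when it has another property of that invariant. Untidiness is thus a finite disjunction of permitted preconditions.

The model $R$ has two kinds of operators.

**Swap operators.** For each of these preconditions, one operator requires it and shuffles any two distinct members of $Y$. In an untidy state, these operators generate every shuffle of $Y$. In a tidy state, none is applicable.

**Rule operators.** There is one for each rule of $\mathcal S$ and each layout. Its precondition describes an $f$-cycle of length $h$ for each $h\in U$. For an open rule it also requires $z_1\in Y$ and $f(z_j)=z_{j+1}$ for $j<H$. All selected objects must be distinct. They all belong to $Y$.

The effect is the following shuffle $\sigma$. The last object of the replacement segment, if there is one, is sent to $z_H$. Every other selected object is sent to the old predecessor of its new successor. That predecessor is a selected object determined by the layout, since the new successor is never $z_1$. Then $f\circ\sigma$ is the successor function prescribed by the layout.

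Let $o_e$ be the operator obtained in the same way from one layout of $\rho_e$, chosen computably.

In a tidy state, $f$ arranges $Y$ into rings, and the actions of the rule operators are exactly the moves by $\mathcal S$. Moreover, a state obtained from a given tidy state by a shuffle $\sigma$ of $Y$ is determined by its ring arrangement. This is because $f|_Y$ is invertible, so $f|_Y\circ\sigma$ determines $\sigma$.

### C.4 Proof of part (b) using Lemma 2

Suppose $M$ does not halt on $e$, and apply $o_e$ in a legal state. If the state is untidy, the swap operators reproduce the result. If it is tidy, Lemma 2 gives a plan that produces the same ring arrangement, and hence the same state. Thus $o_e$ is redundant.

Suppose $M$ halts on $e$. By (F1) and (F2), there are tidy states of shape $C_n$ with $n$ arbitrarily large. For large $n$, the operator $o_e$ is applicable and produces shape $C'_{n,e}$. Every state reachable by $R$ is tidy, so only rule operators can be used. By Section B.4, they cannot produce that shape. Thus $o_e$ is not redundant.

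Hence $o_e$ is redundant exactly when $M$ does not halt on $e$. ∎

## Appendix D. Proof of Theorem 2

For each rule and layout, build an operator with one parameter for each selected block. Its precondition contains *handempty*. For each $h\in U$, it contains the *ontable*, *on* and *clear* atoms of a complete tower of height $h$. For an open rule it also contains
$$on(z_2,z_1),\ \dots,\ on(z_H,z_{H-1}),\ clear(z_H).$$
Its effects replace this description by that of the layout. The support of $z_1$ is neither mentioned nor changed.

In a legal state, the description of a complete tower matches only a tower of exactly that height. The open segment matches only the top of a tower of height at least $H$. The sizes in $U$ are distinct and below $H$, so the matched towers are different. Every applicable binding is therefore injective, without any inequalities.

The operator is a Blocksworld macro. Its result is obtained by unstacking the selected blocks onto the table, leaving $z_1$ in place, and then building the layout. In particular, it preserves legality.

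Let $R$ contain the operators for all rules of $\mathcal S$ and all layouts. Let $o_e$ be the operator for one computably chosen layout of $\rho_e$. No operator applies while a block is held. With an empty hand, the actions of $R$ are exactly the moves by $\mathcal S$ on towers.

If $M$ does not halt on $e$, Lemma 2 shows that $o_e$ is redundant. If $M$ halts, then for large $n$ the operator $o_e$ takes shape $C_n$ to shape $C'_{n,e}$, which $R$ cannot reach. ∎

## Appendix E. Proof of Theorem 3

The forward implication is immediate. Assume that the legal reach sets agree on at most $3k+1$ blocks. We show that $D$ preserves legality and connects all legal states on any set of blocks.

Consider an action from a legal state $s$ to a state $t$. Call a block *untouched* if it is not an argument of the action. It occurs in the same atoms in $s$ and $t$.

Suppose $on(x,y)$ holds and both blocks are untouched. Then $x$ has exactly one other atom, describing its top, and $y$ has exactly one other atom, describing its support. We may *contract* the pair in both states by deleting $on(x,y)$ and identifying $x$ with $y$. The same action connects the contracted states, and each is legal exactly when its original is. The reverse operation *stretches* an untouched block of a tower into two.

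**Preservation of legality.** Suppose $t$ is illegal, and choose such an example with the fewest blocks. By assumption it has more than $3k+1$ blocks.

By minimality, no two untouched blocks are adjacent. No tower is wholly untouched either, since it would consist of one block and could be deleted from both states. A tower with $j\ge1$ touched blocks thus has at most $j+1\le2j$ untouched blocks. Allowing for a held block, there are at most $3k+1$ blocks, a contradiction.

**Connectivity.** We use induction on the number $n$ of blocks, and may assume $n>3k+1$. It suffices to connect each legal state, in both directions, with the state in which all blocks are on the table.

First take a state that is not a single tower with an empty hand. By the one-block case and Locality, a held block can be put on the table and picked up again. We may therefore assume that the hand is empty and that there are at least two towers. Each tower is a legal substate on fewer than $n$ blocks. By induction and Locality, it can be spread on the table and rebuilt.

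Now take a single tower. On $k+1$ blocks, $D$ connects all legal states. Hence some action leads from a single-tower state to a legal state of another kind, and some action leads from a legal state of another kind to a single-tower state.

Each of these actions leaves a block untouched, and that block lies in a tower both before and after the action. Stretching it gives transitions of the same two kinds on $n$ blocks. All single towers on $n$ blocks are renamings of each other, so each has both transitions. The previous case completes the induction. ∎

## Appendix F. Proof of Theorem 4

It is undecidable whether an integer polynomial $Q(x_1,\dots,x_n)$ has a root in the positive integers (Matiyasevich, 1970). Consider, over the positive integers, the equation
$$(x_1+\dots+x_n+y-n-1)\,Q(x_1,\dots,x_n)=0.$$
Move negative terms to the other side and introduce names for subterms. This gives a system of equations $a=1$, $a+b=c$ and $ab=c$ whose new unknowns are determined by the original ones.

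Introduce a type $T_a$ for every unknown $a$. Encode each equation with fresh predicates.

- For $a=1$, every object of $T_a$ has a unary predicate, and exactly one atom of that predicate is true.
- For $a+b=c$, use $p$ on $T_a\times T_c$ and $p'$ on $T_b\times T_c$, with exactly-one invariants $\{p_1\}$, $\{p'_1\}$ and $\{p_2,p'_2\}$.
- For $ab=c$, use $p$ on $T_a\times T_b\times T_c$, with its pair invariant and the exactly-one invariant $\{p_3\}$.

The type sizes of legal states are exactly the solutions of the system.

Add a binary predicate $q$ on $T_y$, with exactly-one invariants $\{q_1\}$ and $\{q_2\}$. These two invariants alone form a cyclic set $J$. The combined set is satisfiable, because $x_1=\dots=x_n=y=1$ is a solution.

If $Q$ has no positive root, this is the only solution. Legal states then have a fixed size, and equivalence is decidable.

If $Q$ has a positive root, $T_y$ can have any positive size. The restrictions of legal states to $T_y$ and $q$ are then exactly the legal states of $J$. The operators given by Theorem 1(b) for $J$ mention only $q$, so they preserve all the invariants and their redundancy remains undecidable.

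An algorithm that distinguished the two cases would decide whether $Q$ has a positive root. ∎
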